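# Raising the Cumulant Order Corrects for Omitted Confounders in Linear Non-Gaussian Causal Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** When two variables in a linear non-Gaussian model share $\ell$ latent confounders, $\ell+1$ values of the causal effect are compatible with their distribution. Schkoda, Robeva and Drton obtain these values as the roots of a polynomial built from cumulants. We ask what the roots estimate when the assumed number of confounders is too small. At the lowest admissible cumulant order, all but about $\sqrt{2r}$ of the $r$ roots can be arbitrary, even for gamma sources. If the degree is kept fixed and the order is raised, however, every root converges exponentially fast to a compatible effect, for generic scales and a broad class of sources. This need not ruin precision. We determine the exact size of the sampling error when the order grows with the sample size $n$. The variance of the estimator that ignores confounding altogether stays bounded on one side of a tail threshold, given a simple-zero condition, and grows exponentially on the other. In the first regime, which covers bounded and sub-Gaussian tails, this estimator is $\sqrt n$-consistent for a compatible effect, whatever the number of confounders. A variant estimates columns of the path matrix of an arbitrary graph at the same rate.

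## 1. Introduction

Higher-order cumulants allow causal effects to be computed in the presence of latent confounding. We work with observed variables $X=(X_1,\dots,X_p)$ and latent variables $L=(L_1,\dots,L_\ell)$ that satisfy

$$X=\Lambda X+\Gamma L+\epsilon. \tag{1}$$

The support of $\Lambda$ is an acyclic graph, and the components of $\eta=(\epsilon,L)$ are independent, centered and non-Gaussian. Equivalently, $X=B\eta$ with the path matrix $B=(I-\Lambda)^{-1}(I\ \ \Gamma)$.

For $p=2$, Schkoda et al. (2024) construct a polynomial of degree $\ell+1$ whose roots are the possible effects of $X_1$ on $X_2$. Their algorithm selects $\ell$ by a thresholded rank test, subject to a user-supplied upper bound. A weak confounder can escape the test, and the bound can be too low. In both cases the polynomial has too small a degree, and the existing theory does not describe its roots. This paper describes them. The answer depends on the order of the cumulants, which is usually taken as low as possible.

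### 1.1 Related Work

Identifiability in model (1) was studied through overcomplete independent component analysis by Hoyer et al. (2008) and Salehkaleybar et al. (2020). Ratios of cumulants as slope estimators go back to Geary (1942), and Cai et al. (2023) use cumulants in structures with one latent component. The polynomial of Schkoda et al. (2024) covers any known number of confounders. Tramontano et al. (2025) combine it with proxies and instruments, and Cai and Hara (2026) use it to learn sparsest graphs. Chen et al. (2025) infer the causal direction from Hankel matrices of a single order.

Closest to our work is that of Nath and Yuan (2026). They identify the effects from one Hankel matrix and prove asymptotic normality at fixed orders when the number of effects is correctly specified. They also express least squares as a weighted mean of the effects. They concentrate on order four because sampling variability is expected to grow rapidly with the order. In a different model, with observed covariates, Jin et al. (2025) use cumulants of the treatment noise to obtain higher-order insensitivity to errors in nuisance functions. We know of no earlier consistency result for a polynomial of too small a degree, and of no limit theorem for its roots at growing order.

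Several of our tools are classical. The sign argument in Theorem 2a) comes from orthogonal polynomials (Szegő, 1975), which Lindsay (1989) applies to moment estimation in mixtures. That high Taylor coefficients are governed by the nearest singularities underlies the root-finding methods of Bernoulli and Hadamard (Henrici, 1974, Chapter 7). Flindt and Garrahan (2013) apply this principle to cumulants. Section 4 uses the matrix pencil idea of Hua and Sarkar (1990), together with the fact that a zero of a transform yields a function with vanishing conditional mean, familiar from incomplete location families (Mattner, 1993).

### 1.2 Contribution

We first determine how many roots of an underspecified polynomial are constrained by the true effects at fixed orders (Theorem 2). We then find the leading term of the bias and show that it vanishes as the order grows (Theorem 3 and Corollary 4).

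Our main result, Theorem 5, gives the sampling distribution of each root at growing order. The error of the leading root remains of size $n^{-1/2}$. The other roots are consistent at explicit polynomial rates. Theorem 7 shows that the tail threshold in this result is sharp.

Finally, a different arrangement of the cumulants gives the rate $n^{-1/2}$ for every effect it returns, in any graph and with no upper limit on the order (Theorems 8 and 9).

### 1.3 Notation

A hat marks a quantity computed from the empirical distribution of independent copies $X^{(1)},\dots,X^{(n)}$ of $X$. We write $[s^k]f$ for the $k$th Taylor coefficient of $f$ at zero. The relation $a_k\asymp a_k'$ means that $a_k/a_k'$ is eventually bounded above and below by positive constants. Unless stated otherwise, constants may depend on the model but not on $k$ or $n$.

## 2. Preliminaries

### 2.1 The Effect Polynomial

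Let $p=2$, let $X_1$ precede $X_2$, and suppose that all moments are finite. Scale each latent so that its effect on $X_1$ is one. Put $m=\ell+1$, and let $\eta_1,\dots,\eta_m$ be the variables $\epsilon_1,L_1,\dots,L_\ell$ in any order. Then

$$X_1=\sum_{j=1}^m\eta_j,\qquad X_2=\sum_{j=1}^m b_j\eta_j+\epsilon_2 .$$

We assume that the $b_j$ are distinct. One of them is $\lambda_{21}$. Since any $\eta_j$ can take the role of $\epsilon_1$, the distribution of $X$ does not reveal which. We call $b_1,\dots,b_m$ the *true effects*.

Let $c^{(k)}_i$ be the cumulant of order $k$ with $i$ arguments equal to $X_2$ and the others equal to $X_1$. Let $w_j^{(k)}$ be the $k$th cumulant of $\eta_j$ divided by $(k-1)!$. We drop the superscript when $k$ is clear. For a polynomial $g(b)=\sum_i g_ib^i$ of degree less than $k$, multilinearity and independence give

$$T_k(g):=\frac1{(k-1)!}\sum_i g_i\,c_i^{(k)}=\sum_{j=1}^m w_j^{(k)}g(b_j). \tag{2}$$

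Suppose that an analyst assumes $r-1$ latents. The matrix $A_{1\to2}$ of Schkoda et al. (2024) then has the rows

$$\big(c_i^{(k)},c_{i+1}^{(k)},\dots,c_{i+r}^{(k)}\big),\qquad i+r<k,$$

which we label $(k,i)$. One selects a set $I$ of $r$ rows, places $(1,b,\dots,b^r)$ on top and takes the determinant. If the coefficient of $b^r$ is non-zero, we divide by it and say that the *effect polynomial* $P$ exists. Equivalently, $P$ is the unique monic polynomial of degree $r$ with

$$T_k(b^iP)=0\qquad\text{for all }(k,i)\in I. \tag{3}$$

For $r=m$, equation (2) gives $P=\prod_j(b-b_j)$. Our interest is in $r<m$.

### 2.2 Growth of Cumulants

Let $M_j(s)=Ee^{s\eta_j}$, and let $\rho_j$ be the radius of convergence of $\log M_j(s)=\sum_k w_j^{(k)}s^k/k$. Several results use the following condition.

**Assumption A.** We have $Ee^{c\|X\|}<\infty$ for some $c>0$, and after renumbering, $\rho_1<\dots<\rho_m<\infty$. There is an infinite set $\mathcal K$ of orders, with bounded gaps, on which $|w_j^{(k)}|\asymp\rho_j^{-k}$ for every $j$.

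**Lemma 1.** *Let $\epsilon_2$ have an exponential moment. Suppose that each $\eta_j$ is a centered gamma variable, or is non-Gaussian with $E\exp(|\eta_j|^{1+c})<\infty$ for some $c>0$. Then Assumption A holds for almost every rescaling of $\eta_1,\dots,\eta_m$.*

**Proof.** A gamma variable with shape $\alpha$ and scale $\theta$ has $w^{(k)}=\alpha\theta^k$ for $k\ge2$.

In the other case, $M_j$ is entire of finite order. If it had no zero, it would be the exponential of a polynomial by Hadamard's factorization theorem. By Marcinkiewicz (1939), this happens only for Gaussian or constant variables. So $M_j$ has zeros, and $\rho_j$ is their smallest modulus. The residue theorem for $M_j'(s)/(M_j(s)s^k)$ gives

$$w_j^{(k)}=-\sum_{M_j(\zeta)=0,\ |\zeta|=\rho_j}\zeta^{-k}+o(\rho_j^{-k}), \tag{4}$$

where zeros are counted with multiplicity. Let $\mathcal K$ consist of the orders with $\operatorname{Re}(\zeta/|\zeta|)^k>1/2$ for all the finitely many zeros in these sums. These are the return times of a torus rotation to a neighborhood of the identity, so they have bounded gaps.

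Finally, multiplying $\eta_j$ by $a$ divides $\rho_j$ by $|a|$. The radii are therefore distinct for almost every rescaling. ∎

## 3. Two Observed Variables

### 3.1 Fixed Orders

Let $I$ consist of the rows $(k,0),\dots,(k,q_k-1)$ for finitely many orders $k$, where $\sum_kq_k=r$. Put $q=\max_kq_k$.

**Theorem 2.**

a) *Let $r<m$ and suppose that $P$ exists. If $w_1^{(k)},\dots,w_m^{(k)}$ are all positive or all negative, then there are roots $x_1,\dots,x_{q_k}$ of $P$ and true effects with*
$$b_{j_0}<x_1<b_{j_1}<\dots<x_{q_k}<b_{j_{q_k}}.$$

b) *Let $P$ be any monic real polynomial of degree $r$ that changes sign at least $q$ times in an open interval $J$. Then $P$ is the effect polynomial for $I$ in a model with gamma sources whose true effects all lie in $J$.*

The proof is in the appendix. For gamma sources, exactly $q$ roots are thus guaranteed to lie within the range of the true effects. The others can be arbitrarily far away, or non-real.

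The lowest-order matrix of Schkoda et al. (2024) has blocks of $1,2,\dots,d$ rows, where $d$ is minimal with $d(d+1)/2>r$. Hence $q\le d\le\sqrt{2r}+1$. For one assumed latent, their implementation averages the solutions for $\{(3,0),(4,0)\}$ and $\{(3,0),(4,1)\}$. It leaves out $\{(4,0),(4,1)\}$, the choice for which part a) constrains both roots.

From now on we take $I=\{(k,0),\dots,(k,r-1)\}$ with $k\ge2r$, and we write $P_k$ for the effect polynomial.

### 3.2 Bias at High Orders

**Example 1.** For $r=1$, no confounder is assumed, and the root of $P_k$ is

$$x_1=\frac{c_1^{(k)}}{c_0^{(k)}}=\frac{\sum_jw_j^{(k)}b_j}{\sum_jw_j^{(k)}}.$$

At $k=2$ this is the least squares slope. If $\eta_j$ is distributed as $a_j\xi$ for a common $\xi$ with non-zero $k$th cumulant, the weights are proportional to $a_j^k$. Along such orders, $x_1$ tends to the effect of the source with the largest $|a_j|$, if there is only one. The limit is $\lambda_{21}$ whenever $\epsilon_1$ has a larger variance than each single confounder, even if the confounders dominate together.

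For general $r$, put

$$P_*(b)=\prod_{j\le r}(b-b_j),\qquad \varphi_j(b)=\frac{P_*(b)}{(b-b_j)P_*'(b_j)}\quad(j\le r).$$

The $\varphi_j$ form the Lagrange basis for the nodes $b_1,\dots,b_r$.

**Theorem 3.** *Let $r<m$ and $k\ge 2r$. Number the sources so that $|w_1|\ge\dots\ge|w_m|$, assume $w_r\ne0$, and put $\delta=|w_{r+1}/w_r|$. There are $\delta_0,C>0$, depending only on the set of true effects, such that for $\delta\le\delta_0$ the polynomial $P_k$ exists and has simple real roots $x_1,\dots,x_r$ with*

$$\Big|x_j-b_j-\sum_{i>r}\frac{w_i}{w_j}(b_i-b_j)\,\varphi_j(b_i)^2\Big|\le C\,\delta\,\Big|\frac{w_{r+1}}{w_j}\Big| .$$

**Proof.** Write a monic polynomial of degree $r$ as $P=P_*+\sum_{h\le r}y_h\varphi_h$, so that $y_j=P(b_j)$. The conditions (3) are equivalent to $T_k(\varphi_jP)=0$ for $j\le r$. By (2), they read

$$y_j+\sum_{i>r}\frac{w_i}{w_j}\varphi_j(b_i)\Big(P_*(b_i)+\sum_{h\le r}y_h\varphi_h(b_i)\Big)=0 .$$

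The matrix of this system is the identity plus $O(\delta)$. For small $\delta$ there is a unique solution, and it satisfies $\|y\|=O(\delta)$. Substituting this bound gives

$$y_j=-\sum_{i>r}\frac{w_i}{w_j}\varphi_j(b_i)P_*(b_i)+O\big(\delta|w_{r+1}/w_j|\big).$$

Since $P=P_*+O(\delta)$, it has a simple real root $x_j=b_j+O(\delta)$ for each $j\le r$. The mean value theorem gives $x_j-b_j=-(1+O(\delta))\,y_j/P_*'(b_j)$. It remains to insert $P_*(b_i)=P_*'(b_j)(b_i-b_j)\varphi_j(b_i)$. ∎

**Corollary 4.** *Let $r<m$.*

a) *Under Assumption A, $|x_j-b_j|\asymp(\rho_j/\rho_{r+1})^k$ along $\mathcal K$ for each $j\le r$.*

b) *Let the sources have arbitrary laws with finite moments, and let at least $r$ of them have a non-zero $k$th cumulant. Multiply them by independent positive factors whose logarithms have densities bounded by $D$. For $t\ge\log(1/\delta_0)$, with probability at least $1-m^2Dt/k$ over the factors, the roots of $P_k$ lie within $C'e^{-t}$ of $r$ distinct true effects. Here $C'$ depends only on the true effects.*

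**Proof.** In a), the term $i=r+1$ dominates in Theorem 3, and its coefficient is non-zero. In b), the logarithm of the ratio of two non-zero $|w_j^{(k)}|$ has a density bounded by $D/k$. It lies in $(-t,t)$ with probability at most $2Dt/k$. Outside the union of these events over all pairs, $\delta\le e^{-t}$. ∎

Part b) also covers log-normal sources, which have no exponential moment.

### 3.3 Sampling Error at High Orders

Corollary 4 is useful only if the roots of $\hat P_k$ are not swamped by noise. The next example suggests that they need not be.

**Example 2.** Let $m=r=1$, let $\eta_1$ be uniform on $[-1,1]$, and let $\operatorname{Var}\epsilon_2=1$. The asymptotic variance of $\sqrt n(\hat x_1-b_1)$ is $1/E\eta_1^2=3$ at order two. At order four it is $E(\eta_1^3-\eta_1)^2/(2/15)^2=30/7\approx4.29$. We will see that when the order is even and tends to infinity, it is only $\pi^2/2\approx4.93$.

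Define the tail parameter

$$S=\sup\{s: Ee^{s|X_1|}<\infty\}\in(0,\infty].$$

If $S>\rho_1$, then $M_1$ is holomorphic beyond the disc of radius $\rho_1$, so it has a zero of modulus $\rho_1$. Let $\mathcal Z$ be the set of these zeros. Put

$$\tau_1=\frac1{\sqrt n},\qquad \tau_j=\frac{(\rho_j/\rho_1)^k}{k\sqrt n}\quad(j\ge2).$$

**Theorem 5.** *Suppose that Assumption A holds and that $S>2\rho_1$. Let $r\le m$, and let $k=k_n\in\mathcal K$ tend to infinity.*

a) *If the zeros in $\mathcal Z$ are simple and $k\tau_r\to0$, then with probability tending to one $\hat P_k$ exists and has real roots. They satisfy $\hat x_j-x_j=O_P(\tau_j)$ for $j\le r$.*

b) *If, in addition, $X$ has a density, then there are numbers $\sigma_{jk}\asymp1$ such that*
$$\frac{\hat x_j-x_j}{\sigma_{jk}\,\tau_j}\ \xrightarrow{d}\ N(0,1).$$

c) *If the zeros in $\mathcal Z$ have multiplicity at most $d$, then a) holds with every $\tau_j$ replaced by $k^d\tau_j$.*

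The proof is in the appendix. Its idea is that a sample cumulant of high order is governed by the nearest zeros of the empirical moment generating function. These zeros are estimated at rate $n^{-1/2}$. The resulting error in the weight $w_1$ grows with $k$, but it is shared by all entries of the matrix and cancels from the roots.

**Corollary 6.** *Suppose that Assumption A holds, $S>2\rho_1$, the zeros in $\mathcal Z$ are simple, and $k\in\mathcal K$.*

a) *If $k/\log n\to\infty$ and $k/\sqrt n\to0$, then*
$$\hat c_1^{(k)}/\hat c_0^{(k)}=b_1+O_P(n^{-1/2}),$$
*whatever the number of confounders. If $X$ has a density, the estimator is asymptotically normal around $b_1$.*

b) *If $r<m$ and $k=\log n/(2\log(\rho_{r+1}/\rho_1))+O(1)$, then*
$$\hat x_j=b_j+O_P(n^{-\kappa_j}),\qquad \kappa_j=\frac12\cdot\frac{\log(\rho_{r+1}/\rho_j)}{\log(\rho_{r+1}/\rho_1)}\quad(j\le r).$$

**Proof.** In a), the bias is $o(n^{-1/2})$ by Corollary 4, and Theorem 5 applies with $r=1$. In b), both $(\rho_j/\rho_{r+1})^k$ and $(\rho_j/\rho_1)^kn^{-1/2}$ are of order $n^{-\kappa_j}$. In particular $k\tau_r\to0$. ∎

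When $X$ has a density, the sizes of both the bias and the sampling error are exact. No other order within the range of Theorem 5 therefore improves the exponents $\kappa_j$. For multiple zeros, part b) remains true up to a power of $\log n$, by Theorem 5c).

**Example 3.** Let $\eta_j$ be uniform on $[-a_j,a_j]$ with $1=a_1>a_2>\dots>a_m$, and let $\epsilon_2$ be uniform as well. Then $\mathcal Z=\{\pm i\pi\}$, and $\mathcal K$ can be taken to be the even numbers. Put $V=X_2-b_1X_1$. By (4) and equations (6)–(8) in the appendix, the estimator in Corollary 6a) has the influence function

$$\frac{\pi}{\phi}\big(V\sin\pi X_1-\nu\cos\pi X_1\big),$$

where

$$\phi=\prod_{j\ge2}\frac{\sin\pi a_j}{\pi a_j},\qquad \nu=\sum_{j\ge2}(b_j-b_1)\Big(\frac1\pi-a_j\cot\pi a_j\Big).$$

The variable $e^{i\pi X_1}$ is uniform on the circle and independent of $V$. The asymptotic variance is therefore $\pi^2(EV^2+\nu^2)/(2\phi^2)$. For $m=1$ this is the value in Example 2.

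Below the threshold in Theorem 5, the usual warning against high orders is justified.

**Theorem 7.** *Suppose that Assumption A holds, $\operatorname{Var}\epsilon_2>0$ and $S<2\rho_1$. Let $v_k$ be the asymptotic variance of $\hat c_1^{(k)}/\hat c_0^{(k)}$ at fixed order $k$. Then*

$$\limsup_{k\in\mathcal K}v_k^{1/k}\ge(2\rho_1/S)^2>1 .$$

The proof is in the appendix. If all sources are gamma, then $S=\rho_1$ and the bound equals four.

## 4. Arbitrary Number of Variables

In Theorem 5, the later roots suffer because noise from the leading source leaks into them. We avoid this by forming Hankel matrices across orders. The construction also removes the restriction to $\mathcal K$ and applies to any number of variables.

### 4.1 Hankel Matrices across Orders

Fix a node $v$, which need not be a source, and an integer $R\ge1$. For every node $u$, let $a_u^{(k)}$ be the cumulant of $X_u$ and $k-1$ copies of $X_v$, divided by $(k-1)!$. Define

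$$H_u^{(k)}=\big(a_u^{(k+h+h')}\big)_{h,h'=0}^{R-1}.$$

Let $\Pi_1,\dots,\Pi_R$ be the spectral projectors of $(\hat H_v^{(k)})^{-1}\hat H_v^{(k+1)}$. We define vectors $\hat\beta_1^{(k)},\dots,\hat\beta_R^{(k)}\in\mathbb C^p$ by

$$\big(\hat\beta_i^{(k)}\big)_u=\operatorname{tr}\big(\Pi_i\,(\hat H_v^{(k)})^{-1}\hat H_u^{(k)}\big).$$

### 4.2 The Limit of Infinite Order

Put $M(s)=Ee^{sX_v}$ and $N(s)=E[Xe^{sX_v}]$.

**Theorem 8.** *Let $X=B\eta$, and let $E[(1+\|X\|^2)e^{2s_1|X_v|}]<\infty$ for some $s_1>s_0>0$. Suppose that $M$ has exactly $R$ zeros $\zeta_1,\dots,\zeta_R$ in the disc $|s|\le s_0$, all simple and in its interior.*

a) *Each $\beta_i=N(\zeta_i)/M'(\zeta_i)$ is a rescaled column of $B$. Specifically, $\beta_i=B_{:,j}/b_{vj}$ for the unique $j$ with $M_j(b_{vj}\zeta_i)=0$.*

b) *There are constants $\vartheta<1$, $C$ and $k_0$ such that the following holds with probability tending to one. The function $\hat M$ has exactly $R$ zeros $\hat\zeta_1,\dots,\hat\zeta_R$ in the disc. For all $k\ge k_0$ simultaneously, the $\hat\beta_i^{(k)}$ are well defined and, suitably numbered, satisfy*
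$$\big\|\hat\beta_i^{(k)}-\hat\beta_i\big\|\le C\vartheta^k,\qquad\text{where }\ \hat\beta_i=\frac{\hat N(\hat\zeta_i)}{\hat M'(\hat\zeta_i)} .$$

c) *The estimator $\hat\beta_i$ of $\beta_i$ is asymptotically linear with influence function*
$$\frac{(V-\nu)\,e^{\zeta_iX_v}}{M'(\zeta_i)},\qquad V=X-\beta_iX_v,\quad \nu=\frac{E[VX_ve^{\zeta_iX_v}]}{M'(\zeta_i)}.$$

*In particular, $\sqrt n(\hat\beta_i^{(k)}-\beta_i)$ has the same centered normal limit for every sequence of orders with $k/\log n\to\infty$, however fast it grows.*

**Proof.** a) We have $M(s)=\prod_jM_j(b_{vj}s)$. At a simple zero exactly one factor vanishes, and it has $b_{vj}\ne0$. The vector $V=X-B_{:,j}X_v/b_{vj}$ does not involve $\eta_j$. Hence

$$E[Ve^{\zeta_iX_v}]=M_j(b_{vj}\zeta_i)\,E\big[Ve^{\zeta_i(X_v-b_{vj}\eta_j)}\big]=0,$$

which is the claim.

b) On $|s|\le s_1$, the variances of $\hat M(s)$ and $\hat N(s)$ are uniformly $O(1/n)$. By Cauchy's formula, $\hat M-M$, $\hat N-N$ and their derivatives are $O_P(n^{-1/2})$ uniformly on $|s|\le s_0$. By Rouché's theorem, with probability tending to one, $\hat M$ has one simple zero $\hat\zeta_i$ near each $\zeta_i$ and no other zero in the disc. On the same event, $\hat N/\hat M$ is bounded on $|s|=s_0$ by a fixed constant. We work on this event.

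Since $\hat a_u^{(k)}=[s^{k-1}]\,\hat N_u/\hat M$, the residue theorem gives

$$\hat a_u^{(k)}=-\sum_{i=1}^R(\hat\beta_i)_u\,\hat\zeta_i^{-k}+O(s_0^{-k}) \tag{5}$$

uniformly in $k$. Choose $z_i$ with $z_i^2=\hat\zeta_i^{-k}$, and let $Y=(\hat\zeta_i^{-h}z_i)_{h,i}$. This is a Vandermonde matrix with rescaled columns, so $\|Y^{-1}\|^2=O(\max_i|\hat\zeta_i|^k)$. Fix $\vartheta$ with $\max_i|\zeta_i|/s_0<\vartheta<1$. Then (5) yields

$$\hat H_u^{(k)}=-Y\big(D_u+O(\vartheta^k)\big)Y^\top,\qquad \hat H_v^{(k+1)}=-Y\big(D+O(\vartheta^k)\big)Y^\top,$$

where $D_u=\operatorname{diag}((\hat\beta_i)_u)$ and $D=\operatorname{diag}(1/\hat\zeta_i)$. Note that $D_v$ is the identity.

Conjugation by $Y^\top$ therefore turns $(\hat H_v^{(k)})^{-1}\hat H_u^{(k)}$ into $D_u+O(\vartheta^k)$, and $(\hat H_v^{(k)})^{-1}\hat H_v^{(k+1)}$ into $D+O(\vartheta^k)$. The diagonal entries of $D$ are separated. In the same basis, $\Pi_i$ is thus the $i$th coordinate projector up to $O(\vartheta^k)$. Taking traces proves b).

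c) A Taylor expansion gives $\hat\zeta_i-\zeta_i=-\hat M(\zeta_i)/M'(\zeta_i)+O_P(1/n)$. Put $U=N-\beta_iM'$ and $\hat U=\hat N-\beta_i\hat M'$. Then $U(\zeta_i)=0$ and $U'(\zeta_i)=\nu M'(\zeta_i)$, so

$$\hat\beta_i-\beta_i=\frac{\hat U(\hat\zeta_i)}{\hat M'(\hat\zeta_i)}=\frac{\hat U(\zeta_i)-\nu\hat M(\zeta_i)}{M'(\zeta_i)}+O_P(1/n).\qquad∎$$

The computation in a) uses only that $\eta_j$ is independent of $X-B_{:,j}\eta_j$. The column of a source is therefore still obtained from its zeros if the remaining confounders are dependent or act non-linearly.

## 5. Practical Implementation

By Theorem 8b), there is no need to compute cumulants of very high order, since their limit can be evaluated directly.

**Algorithm 1.** *Input:* data $X^{(1)},\dots,X^{(n)}$ and a radius $s_0$.

1. For each node $v$, find the zeros $\hat\zeta$ of $s\mapsto\sum_a\exp(sX_v^{(a)})$ in $|s|<s_0$.
2. For each zero, record the real part of $\sum_aX^{(a)}e^{\hat\zeta X_v^{(a)}}\big/\sum_aX_v^{(a)}e^{\hat\zeta X_v^{(a)}}$.
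3. Set entries of absolute value below $n^{-1/4}$ to zero.
4. Go through the recorded vectors, and discard each one whose line forms an angle below $n^{-1/4}$ with that of a vector already kept. Return the rest.

**Theorem 9.** *Let $X=B\eta$, where no two columns of $B$ are proportional. Suppose that each $\eta_j$ is non-Gaussian with $E\exp(|\eta_j|^{1+c})<\infty$ for some $c>0$, and that each $M_j$ has only simple zeros. Then for almost every rescaling of the sources and all but countably many $s_0$, the following holds. With probability tending to one, Algorithm 1 returns exactly one vector for each column $j$ with*

$$\rho_j<s_0\max_v|b_{vj}|,$$

*and no other vector. Each returned vector has the correct zero pattern and estimates its column, up to scale, with error $O_P(n^{-1/2})$.*

**Proof.** Each $M_j$ has countably many zeros. For almost every rescaling, the factors of $\prod_jM_j(b_{vj}s)$ thus have no common zero, for any $v$. Exclude the radii $s_0$ that equal the modulus of a zero of one of these products. Theorem 8 then applies at every node with a zero in the disc. At the other nodes, Rouché's theorem shows that nothing is recorded, with probability tending to one. Column $j$ arises at node $v$ exactly when $\rho_j<s_0|b_{vj}|$. All errors are $O_P(n^{-1/2})$, so Steps 3 and 4 decide correctly with probability tending to one. ∎

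Every $\rho_j$ is finite, as shown in the proof of Lemma 1. A sufficiently large radius therefore gives all columns of $B$. From these, the causal order and the compatible effects follow as in Salehkaleybar et al. (2020), under their faithfulness assumption. A radius that is too small omits columns, but the returned ones remain $\sqrt n$-consistent. Each column is obtained as a whole, so latents need not be aligned across pairs, and no condition on the local number of latents is required.

## 6. Discussion

An effect polynomial of too small a degree can be uninformative at low cumulant orders. At high orders it selects the true effects of the sources whose cumulants grow fastest. For light tails, the leading effect is obtained at the parametric rate, and Section 4 extends this rate to the others.

The results have limits. They are asymptotic statements for a fixed model, and we have not studied finite-sample performance. Example 3 shows that the variance, although bounded in the order, is large when the total confounding is strong or two sources have nearly equal radii. High orders should also not be used in a rank test with a fixed relative threshold. By (2), a Hankel block of fixed size has rank one up to a relative error $O((\rho_2/\rho_1)^k)$ along $\mathcal K$. Finally, the boundary case $S=2\rho_1$ remains open, as does a data-driven choice of the order below the tail threshold.

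## Appendix A

We prove Theorems 2, 5 and 7.

**Proof of Theorem 2.** a) Sort the true effects increasingly. Since $r<m$, not all values $P(b_j)$ vanish. Suppose that the non-zero ones change sign fewer than $q_k$ times. Then some polynomial $g$ of degree less than $q_k$ satisfies $g(b_j)P(b_j)>0$ whenever $P(b_j)\neq0$. By (2), $T_k(gP)\ne0$, which contradicts (3). So there are at least $q_k$ sign changes, and the intermediate value theorem gives the roots.

b) For $(\theta,b)\in(0,\infty)\times J$, let

$$f(\theta,b)=\big(\theta^kb^iP(b)\big)_{(k,i)\in I}\in\mathbb R^r .$$

For gamma sources with shapes $\alpha_j$ and scales $\theta_j$, condition (3) reads $\sum_j\alpha_jf(\theta_j,b_j)=0$.

Let $u\in\mathbb R^r$ be non-zero. For some $\theta$, we have $u^\top f(\theta,\cdot)=gP$ with $g\ne0$ and $\deg g<q$. At least one point of $J$ at which $P$ changes sign is not a root of $g$, so $gP$ takes a negative value in $J$. By compactness of the unit sphere, there are finitely many points $(\theta_j,b_j)$ such that every $u\ne0$ has $u^\top f(\theta_j,b_j)<0$ for some $j$.

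This property is preserved when points are added or slightly moved. We may thus assume that the $b_j$ are distinct. We may also assume that the monomials $\theta^kb^i$, with $q_k>0$ and $i<2r$, are linearly independent as functions on these points. The vectors $f(\theta_j,b_j)$ positively span $\mathbb R^r$. Hence the linear space

$$\mathcal N=\Big\{\alpha:\sum_j\alpha_jf(\theta_j,b_j)=0\Big\}$$

contains a vector with positive entries. Such vectors form a relatively open subset of $\mathcal N$.

The leading coefficient of the determinant in Section 2.1 is a polynomial in $\alpha$. It suffices to show that it does not vanish identically on $\mathcal N$. Let $T(g)$ be the coefficient of $b^{r-1}$ in the remainder of $g$ modulo $P$, and put $n_k=\sum_{h<k}q_h$. By linear independence, there is a real vector $\alpha$ with

$$\sum_j\alpha_j\theta_j^kb_j^i=T(b^{n_k+i})\qquad(q_k>0,\ i<2r).$$

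It lies in $\mathcal N$, because $T$ vanishes on multiples of $P$. Up to a non-zero factor, its leading coefficient is $\det(T(b^{h+h'}))_{h,h'=0}^{r-1}$. This matrix has zeros above the antidiagonal and ones on it, so it is invertible. ∎

For Theorem 5 we need an expansion of the sample cumulants. Put

$$V=X_2-b_1X_1,\qquad F(s,t)=Ee^{sX_1+tV},\qquad \Delta_i=(\hat T_k-T_k)\big((b-b_1)^i\big).$$

**Lemma 10.** *Suppose that Assumption A holds and that $S>2\rho_1$. Fix $i\ge0$, and let $k\to\infty$.*

a) *If the zeros in $\mathcal Z$ are simple and $k/\sqrt n\to0$, then*
$$\Delta_i=k^{1-i}\rho_1^{-k}n^{-1/2}\big(W_i+o_P(1)\big),\qquad W_i=n^{-1/2}\sum_{a=1}^nf_{ik}(X^{(a)}), \tag{6}$$
*where*
$$f_{ik}(X)=-\rho_1^k\sum_{\zeta\in\mathcal Z}\zeta^{-(k-i+1)}\,\partial_t^i\,\frac{e^{\zeta X_1+tV}}{\partial_sF(\zeta,t)}\bigg|_{t=0}. \tag{7}$$
*The variables $f_{ik}(X)$ are real and centered, and their variances are bounded in $k$. If $X$ has a density, the variances are also bounded away from zero, and $W_i/\sqrt{\operatorname{Var}W_i}\to N(0,1)$ in distribution.*

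b) *If the multiplicities are at most $d$ and $k^d/\sqrt n\to0$, then $\Delta_i=O_P(k^{d+1-i}\rho_1^{-k}n^{-1/2})$.*

**Proof.** By multilinearity, $(k-1)!\,T_k((b-b_1)^i)$ is the cumulant of $k-i$ copies of $X_1$ and $i$ copies of $V$. The same holds in the sample. With $h=k-i$, we obtain

$$\Delta_i=\frac{h!}{(k-1)!}\;\partial_t^i\,[s^h]\log\frac{\hat F}{F}\bigg|_{t=0},\qquad \frac{h!}{(k-1)!}=(1+o(1))\,k^{1-i}.$$

Since $V$ does not involve $\eta_1$, we have $F(s,t)=M_1(s)F_0(s,t)$ with $F_0(s,0)=\prod_{j\ge2}M_j(s)$. Choose $s_0$ with $\rho_1<s_0<\min(\rho_2,S/2)$ such that $M_1$ has no zero in $\rho_1<|s|\le s_0$. Here $\rho_2=\infty$ if $m=1$.

By continuity and Hölder's inequality, we can choose $t_0>0$ so that, on a neighborhood of $\Omega=\{|s|\le s_0,\ |t|\le t_0\}$, the function $F_0$ has no zero and $E|e^{sX_1+tV}|^2$ is bounded. Cauchy's formula then shows that $\hat F-F$ and its derivatives are $O_P(n^{-1/2})$ uniformly on $\Omega$.

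a) By Rouché's theorem, with probability tending to one, for every $|t|\le t_0$ the function $\hat F(\cdot,t)$ has one simple zero $\hat\zeta(t)$ near each $\zeta\in\mathcal Z$ and no other zero in $|s|\le s_0$. These zeros are holomorphic in $t$. A Taylor expansion gives, uniformly in $t$,

$$\hat\zeta(t)-\zeta=-\frac{\hat F(\zeta,t)}{\partial_sF(\zeta,t)}+O_P(1/n)=O_P(n^{-1/2}).$$

Define $G$ by

$$\frac{\hat F(s,t)}{F(s,t)}=G(s,t)\prod_{\zeta\in\mathcal Z}\frac{1-s/\hat\zeta(t)}{1-s/\zeta}.$$

Then $G$ is holomorphic on $\Omega$. It equals $1+O_P(n^{-1/2})$ on $|s|=s_0$, and hence on all of $\Omega$ by the maximum principle. Cauchy's estimate gives $[s^h]\log G=O_P(n^{-1/2}s_0^{-k})$. Using $k/\sqrt n\to0$, we find

$$\begin{aligned}[s^h]\log\frac{\hat F}{F}&=-\frac1h\sum_{\zeta\in\mathcal Z}\big(\hat\zeta(t)^{-h}-\zeta^{-h}\big)+O_P(n^{-1/2}s_0^{-k})\\&=\sum_{\zeta\in\mathcal Z}\zeta^{-h-1}\big(\hat\zeta(t)-\zeta\big)+O_P\big(\rho_1^{-k}k/n+n^{-1/2}s_0^{-k}\big).\end{aligned}$$

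The remainder is $o_P(\rho_1^{-k}n^{-1/2})$ uniformly in $|t|\le t_0$. By Cauchy's estimate, so is its $i$th derivative at $t=0$. This proves (6).

The variable $f_{ik}(X)$ is centered because $F(\zeta,t)=0$ for all $t$. It is real because $\mathcal Z$ is closed under conjugation. It is a linear combination of $|\mathcal Z|$ fixed square-integrable functions, with coefficients of modulus $\rho_1^{i-1}$, so its variance is bounded.

Each of these functions is $e^{\zeta X_1}$ times a non-zero polynomial in $V$. They are linearly independent on any set of positive Lebesgue measure. If $X$ has a density, their Gram matrix is therefore positive definite, which bounds the variance from below. The multivariate central limit theorem, applied along subsequences on which the coefficients converge, gives the normal limit.

b) For $|s|\le\rho_1(1-1/k)$ and $|t|\le t_0$, we have $|F|\ge ck^{-d}$ with a constant $c>0$. Hence $\log(\hat F/F)=O_P(k^dn^{-1/2})$ there. The claim follows from Cauchy's estimate, since $(1-1/k)^{-h}$ is bounded. ∎

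**Proof of Theorem 5.** Put $\delta_j=(\rho_j/\rho_{r+1})^k$, with $\delta_j=0$ if $r=m$. By Theorem 3, or by (2) if $r=m$, we have $P_k\to P_*$, $x_j-b_j=O(\delta_j)$ and $P_k(b_1)=O(\delta_1)$. For large $k$ we also have $\tau_1\le\dots\le\tau_r$ and $\delta_j\tau_r\le\delta_r\tau_j=o(\tau_j)$. In particular, $k\tau_r\to0$ implies $k/\sqrt n\to0$, so Lemma 10a) applies.

We seek $\hat P_k=P_k+\sum_{h\le r}y_h\varphi_h$. After division by $w_j$, the equations $\hat T_k(\varphi_j\hat P_k)=0$ become

$$y_j+\sum_{h\le r}E_{jh}y_h=e_j,\qquad E_{jh}=\frac{\hat T_k(\varphi_j\varphi_h)}{w_j}-\mathbf 1_{j=h},\qquad e_j=-\frac{(\hat T_k-T_k)(\varphi_jP_k)}{w_j}.$$

For a polynomial $g=\sum_ig_i(b-b_1)^i$, we have $(\hat T_k-T_k)(g)=\sum_ig_i\Delta_i$.

First take $g=\varphi_j\varphi_h$. If $j\ge2$, then $g_0=0$. Hence (2) and (6) give, for every $j\le r$,

$$E_{jh}=O(\delta_j)+O_P(k\tau_j)=o_P(1).$$

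Next take $g=\varphi_jP_k$.

- For $j=1$, the coefficient $g_0=O(\delta_1)$ is exponentially small, and $g_1\to P_*'(b_1)\ne0$.
- For $j\ge2$, we have $g_0=0$ and $g_1=O(\delta_1)$, and $g_2\to P_*'(b_1)\varphi_j'(b_1)\ne0$.

Denote these non-zero limits by $C_j$, and put $i(j)=\min(j,2)$. By (6),

$$e_j=-C_j\Delta_{i(j)}/w_j+o_P(\tau_j)=O_P(\tau_j).$$

With probability tending to one, the system thus has a unique solution, and $\|y\|=O_P(\tau_r)$. Substituting this bound gives

$$y_j=e_j+O_P\big((\delta_j+k\tau_j)\tau_r\big)=e_j+o_P(\tau_j).$$

Since $\hat P_k\to P_*$ in probability, its roots are real and simple with probability tending to one. The mean value theorem gives $\hat x_j-x_j=-\hat P_k(x_j)/(P_*'(b_j)+o_P(1))$. Moreover, $\hat P_k(x_j)=\sum_hy_h\varphi_h(x_j)=y_j+O_P(\delta_j\tau_r)$. Combining these facts with (6), we obtain

$$\hat x_j-x_j=\tau_j\left(\frac{C_j}{P_*'(b_j)\,w_j\rho_j^k}\,W_{i(j)}+o_P(1)\right). \tag{8}$$

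As $|w_j|\rho_j^k\asymp1$ on $\mathcal K$, parts a) and b) follow from Lemma 10a).

For c), use Lemma 10b) instead. Every bound on $\Delta_i$ is multiplied by $k^d$, and the same steps give the upper bounds with $k^d\tau_j$ in place of $\tau_j$. ∎

**Proof of Theorem 7.** Let $M(s)=Ee^{sX_1}$ and $Q_h(x)=[s^h]\,e^{sx}/M(s)$. Since $T_k(b)=[s^{k-1}]\,E[X_2e^{sX_1}]/M(s)$, the delta method shows that the influence function of $\hat T_k(b)/\hat T_k(1)$ is

$$\epsilon_2\,Q_{k-1}(X_1)/T_k(1)$$

plus a function of $\eta_1,\dots,\eta_m$. The two parts are uncorrelated, and $|T_k(1)|\asymp\rho_1^{-k}$ on $\mathcal K$. Hence there is $c>0$ such that, for large $k\in\mathcal K$,

$$v_k\ge c\,\rho_1^{2k}\,E\,Q_{k-1}(X_1)^2. \tag{9}$$

Fix $S'$ and $s_1$ with $S<S'<2s_1<2\rho_1$. The series $1/M(s)=\sum_u\mu_us^u$ converges absolutely for $|s|\le s_1$, and

$$Q_h(x)=\frac{x^h}{h!}\sum_{u\le h}\mu_u\,\frac{h(h-1)\cdots(h-u+1)}{h^u}\Big(\frac hx\Big)^u .$$

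By dominated convergence, the sum differs from $1/M(h/x)$ by $o(1)$ as $h\to\infty$, uniformly in real $x$ with $|x|\ge h/s_1$. The function $1/M$ is bounded away from zero on $[-s_1,s_1]$. So there is $c'>0$ with $|Q_h(x)|\ge c'|x|^h/h!$ for these $x$ and all large $h$.

Since $S'>S$, there are arbitrarily large $y$ with $\Pr(|X_1|\ge y)\ge e^{-S'y}$. Because $\mathcal K$ has bounded gaps, for each such $y$ we can choose $h=S'y/2+O(1)$ with $h+1\in\mathcal K$. Then $y\ge h/s_1$ for large $y$, and Stirling's formula gives

$$\big(E\,Q_h(X_1)^2\big)^{1/h}\ge(1+o(1))\Big(\frac{ey}{h}\Big)^2e^{-S'y/h}=(1+o(1))\Big(\frac2{S'}\Big)^2 .$$

Insert this into (9) and let $S'$ decrease to $S$. ∎

## References

M. Cai and H. Hara. Learning sparsest linear causal DAGs with latent confounders via higher-order cumulants. arXiv:2607.05984, 2026.

R. Cai, Z. Huang, W. Chen, Z. Hao, and K. Zhang. Causal discovery with latent confounders based on higher-order cumulants. *Proceedings of ICML*, PMLR 202:3380–3407, 2023.

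W. Chen, L. Peng, Z. Huang, H. Dai, Z. Hao, R. Cai, and K. Zhang. Identification of causal direction under an arbitrary number of latent confounders. arXiv:2510.22711, 2025.

C. Flindt and J. P. Garrahan. Trajectory phase transitions, Lee–Yang zeros, and high-order cumulants in full counting statistics. *Phys. Rev. Lett.*, 110:050601, 2013.

R. C. Geary. Inherent relations between random variables. *Proc. Roy. Irish Acad. Sect. A*, 47:63–76, 1942.

P. Henrici. *Applied and Computational Complex Analysis*, Volume 1. Wiley, 1974.

P. O. Hoyer, S. Shimizu, A. J. Kerminen, and M. Palviainen. Estimation of causal effects using linear non-Gaussian causal models with hidden variables. *Internat. J. Approx. Reason.*, 49(2):362–378, 2008.

Y. Hua and T. K. Sarkar. Matrix pencil method for estimating parameters of exponentially damped/undamped sinusoids in noise. *IEEE Trans. Acoust. Speech Signal Process.*, 38(5):814–824, 1990.

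J. Jin, L. Mackey, and V. Syrgkanis. It's hard to be normal: The impact of noise on structure-agnostic estimation. arXiv preprint, 2025.

B. G. Lindsay. Moment matrices: Applications in mixtures. *Ann. Statist.*, 17(2):722–740, 1989.

J. Marcinkiewicz. Sur une propriété de la loi de Gauss. *Math. Z.*, 44:612–618, 1939.

L. Mattner. Some incomplete but boundedly complete location families. *Ann. Statist.*, 21(4):2158–2162, 1993.

A. Nath and M. Yuan. Linear regression beyond covariance: Latent slope spectra from higher-order cumulants. arXiv:2610.17772, 2026.

S. Salehkaleybar, A. Ghassami, N. Kiyavash, and K. Zhang. Learning linear non-Gaussian causal models in the presence of latent variables. *J. Mach. Learn. Res.*, 21(39):1–24, 2020.

D. Schkoda, E. Robeva, and M. Drton. Causal discovery of linear non-Gaussian causal models with unobserved confounding. arXiv:2408.04907, 2024.

G. Szegő. *Orthogonal Polynomials*. American Mathematical Society, 4th edition, 1975.

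D. Tramontano, Y. Kivva, S. Salehkaleybar, M. Drton, and N. Kiyavash. Causal effect identification in lvLiNGAM from higher-order cumulants. arXiv:2506.05202, 2025.
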